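# ON THE AVOIDABILITY OF REVERSE SHRINKAGE BY ADMISSIBLE MINIMAX ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A shrinkage estimator may move some components of the maximum likelihood estimate (MLE) away from the shrinkage target. We ask when this reverse shrinkage can be avoided without giving up the decision-theoretic grounds for shrinking. The setting is the normal linear model with known error covariance, $p\ge3$ parameters and summed squared error loss. We attach to the design a number $d\in[2,p]$. If $d>p/2+1$, some admissible estimator dominates the MLE and shows neither reverse shrinkage nor overshoot. If $d<p/2+1$, every admissible minimax estimator shows reverse shrinkage, on a set of scores whose upper density is bounded away from zero. For posterior means under proper priors the threshold is $p/2+2$. The cases of equality are left open. Designs near simple structure lie above the first threshold. Designs near a single linear dependence involving all $p$ columns lie below it. For large $p$, so do designs whose estimation errors have equal variances and a common correlation of at least $10/(p-1)$.

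**Key words:** reverse shrinkage, admissibility, minimaxity, superharmonic function, multicollinearity, test scoring.

## 1. Introduction

Suppose Anna takes an intelligence test with a general, a numerical and a verbal dimension. Her maximum likelihood scores are 112, 104 and 97, and the population mean is 100. Statistical theory advises against reporting these scores, because in three or more dimensions shrinkage lowers the mean squared error for every test taker (Stein, 1956). A practitioner who follows this advice will expect the new scores to lie in $[100,112]$, $[100,104]$ and $[97,100]$.

Jordan (2023) showed that normal priors do not meet this expectation. A component may move away from the population mean (*reverse shrinkage*) or cross it (*overshoot*). Reverse shrinkage affected between 38% and 100% of his simulated data sets. He proposed that such behavior be controlled by explicit requirements, imposed alongside the statistical ones. This raises the question of whether the two kinds of requirements are compatible. Is reverse shrinkage a defect of particular priors, or is it a price of accuracy?

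We study this question in the normal linear model with known error covariance and summed squared error loss. We ask for an estimator that shrinks each component, improves on the MLE, and cannot itself be improved. Any two of these requirements can be met. Apart from a boundary case, a single number attached to the design decides whether all three can. When they cannot, reverse shrinkage occurs for every admissible estimator that is never worse than the MLE, whatever prior, penalty or tuning rule produced it.

The closest earlier results concern restricted families or other coordinates. An estimator that multiplies the MLE by a function of its Mahalanobis length can dominate the MLE only if the covariance matrix $\Sigma$ of the MLE satisfies $\operatorname{tr}\Sigma>2\lambda_{\max}(\Sigma)$ (Bock, 1975; Brown, 1975; see Tan, 2015). Berger (1976) found admissible minimax estimators for every $\Sigma$, but these shrink along the principal axes of $\Sigma$. The same is true of the ridge estimators for which Casella (1980, 1985) and Maruyama and Strawderman (2005) weighed minimaxity against numerical stability. Componentwise shrinkage is not preserved by the rotation to principal axes, so this usual reduction is not available here. We know of no earlier result that decides the question over all estimators.

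Section 2 proves the threshold theorem, and Section 3 applies it to three types of designs. Section 4 gives a geometric explanation, and Section 5 discusses consequences and limitations. The published results that we use are stated in the Appendix.

## 2. Theoretical Analysis

### 2.1. The Model and Three Requirements

Let $y\sim N(X\beta,\Psi)$, where $\Psi$ is known and positive definite and $X$ has full column rank $p\ge3$. In factor analysis, $X$ holds the loadings and $\beta$ the abilities. The shrinkage target is zero. Put
$$\Sigma=(X^T\Psi^{-1}X)^{-1},\qquad z=X^T\Psi^{-1}y,\qquad x=x(z)=\Sigma z .$$
Thus $z$ is the vector of weighted sum scores and $x$ is the MLE. Since $z$ is sufficient, we regard estimators as functions of $z$, and all derivatives are taken in $z$. We write $|z|$ for the Euclidean norm, $B_R=\{|z|<R\}$, and $\|z\|^2=z^T\Sigma z$, so that $\partial_i\|z\|^2=2x_i$.

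The risk of $\delta$ is $R(\delta,\beta)=E_\beta|\delta-\beta|^2$. A weighted sum of squared errors reduces to this by rescaling the components. The MLE is minimax with constant risk $\operatorname{tr}\Sigma$, so an estimator is minimax exactly when it is never worse than the MLE. Our requirements are:

- **(C)** For all $z$ and $i$, $\delta_i(z)$ lies between $0$ and $x_i$.
- **(D)** $R(\delta,\beta)<\operatorname{tr}\Sigma$ for all $\beta$.
- **(A)** $\delta$ is admissible.

Condition (C) excludes both reverse shrinkage ($\delta_i/x_i>1$) and overshoot ($\delta_i/x_i<0$).

For Lipschitz $g$, Stein's (1981) identity reads
$$R(x+g,\beta)=\operatorname{tr}\Sigma+E_\beta\big[2\operatorname{div}g+|g|^2\big].\tag{1}$$
Let $\phi$ be the $N(0,\Sigma^{-1})$ density. A possibly improper prior $\pi$ for $\Sigma^{-1}\beta$ gives $z$ the marginal density $m=\pi*\phi$. If $m$ is finite, the posterior mean of $\beta$ is
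$$\delta_\pi=x+\nabla\log m,\tag{2}$$
and the bracket in (1) becomes $4\Delta\sqrt m/\sqrt m$.

**Proposition 1.** *For every $\Sigma$, any two of (C), (D) and (A) can be satisfied.*

*Proof.* Berger (1976) gives (D) and (A). The prior $\beta\sim N(0,\Sigma)$, a $g$-prior (Zellner, 1986), gives $x/2$, which satisfies (C) and (A).

For (C) and (D), consider the open cone on which $z_ix_i>0$ for all $i$. It is nonempty, since it contains any minimizer of $\|z\|^2-\sum_i\log|z_i|$. Let $0\le\psi\le1$ be a nonzero smooth function on the unit sphere, supported inside this cone, and put $g=-\varepsilon\psi(z/|z|)\,z/(1+|z|^2)$. For small $\varepsilon$, $x+g$ satisfies (C). The bracket in (1) is at most $\varepsilon\{\varepsilon-2(p-2)\}\psi/(1+|z|^2)$, which gives (D). □

### 2.2. The Shrinkage Dimension

Call a weakly differentiable function $u$ *inward* if $x_i\,\partial_iu\le0$ almost everywhere for every $i$. By (2), $\delta_\pi$ is free of reverse shrinkage exactly when $m$ is inward.

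A *profile of order $\gamma\ge0$* is a positive, inward, superharmonic function on $\Omega=\mathbb R^p\setminus\{0\}$ with $u(tz)=t^{-\gamma}u(z)$ for all $t>0$. It need not be continuous or everywhere finite. The *shrinkage dimension* is
$$d(\Sigma)=2+\sup\{\gamma:\text{a profile of order }\gamma\text{ exists}\}.$$
Constants are profiles of order zero. If $u$ is a profile, so is $u^\theta$ for $0<\theta<1$. Hence all orders in $[0,d(\Sigma)-2)$ occur.

Let $E_\delta$ be the set of $z$ at which $\delta_i(z)/x_i>1$ for some $i$. We measure the prevalence of reverse shrinkage by the upper density
$$\operatorname{prev}(\delta)=\limsup_{R\to\infty}\frac{\operatorname{vol}(E_\delta\cap B_R)}{\operatorname{vol}(B_R)} .$$

**Theorem 1.** *Consider the model and loss of Section 2.1.*

*(a) If $d(\Sigma)>p/2+1$, there is an estimator satisfying (C), (D) and (A). It is the posterior mean under a smooth positive prior density, possibly improper.*

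*(b) If $d(\Sigma)<p/2+1$, there is a constant $c(\Sigma)>0$ such that $\operatorname{prev}(\delta)\ge c(\Sigma)$ for every admissible minimax estimator $\delta$.*

*(c) If $d(\Sigma)>p/2+2$, the prior in (a) can be chosen proper. If $d(\Sigma)<p/2+2$, the conclusion of (b) holds for all minimax posterior means under proper priors.*

*Remark.* For diagonal $\Sigma$ we will find $d(\Sigma)=p$. The two existence conditions then become $p\ge3$ and $p\ge5$, the classical dimensions of Stein (1956) and Strawderman (1971). Part (b) concerns the actual risk. It does not assume that the bracket in (1) is pointwise nonpositive.

Section 2.3 proves the negative statements. Sections 2.4 and 2.5 prove the positive ones.

### 2.3. From an Estimator to a Profile

We examine a minimax estimator at very large scores and average over scales. Inequality (3) below is a form of the information inequality argument of Hodges and Lehmann (1951) and Stein (1956).

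**Proposition 2.** *Let $\delta_\pi$ be minimax. Then $\nabla\log m$ is bounded, and there are $\gamma\in\mathbb R$ and $F\in H^1_{\rm loc}(\mathbb R^p)$ such that*

*(i) for every $\varepsilon>0$ there is $c_\varepsilon>0$ with $m(z)\ge c_\varepsilon|z|^{-2\gamma-\varepsilon}$ for $|z|\ge1$;*

*(ii) $F(tz)=F(z)-\gamma\log t$ for $t>0$, and $\Delta F+|\nabla F|^2\le0$ in distributions;*

*(iii) $\int_{B_1}|\nabla F|^2\le C$ and $\int_{B_1}(x_i\partial_iF)_+\le C\operatorname{prev}(\delta_\pi)^{1/2}$ for all $i$, where $C$ depends only on $\Sigma$.*

*Proof.* Put $f=\frac12\log m$ and $\bar f=f*\phi$. Minimaxity gives $E_\beta|\delta_\pi-x|^2\le4\operatorname{tr}\Sigma$ for all $\beta$, so $\nabla f$ is uniformly bounded in $L^2$ on unit balls. For any $z_0$, the function $h=2f+\frac12\|z-z_0\|^2$ is convex, being a log-Laplace transform plus an affine function. Hence $|\nabla h|\ge\frac12|\nabla h(z_0)|$ on a cone of fixed aperture with vertex $z_0$. It follows that $\nabla f$ is bounded, and so is $f-\bar f$.

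Let $q=|\nabla f|^2*\phi$. Differentiating under the integral gives $\Delta\bar f(\Sigma^{-1}\beta)=E_\beta[(x-\beta)^T\nabla f]$. Thus $R(\delta_\pi,\beta)-\operatorname{tr}\Sigma$ equals $4(\Delta\bar f+q)$ at $\Sigma^{-1}\beta$. By Jensen's inequality,
$$\Delta\bar f+|\nabla\bar f|^2\le\Delta\bar f+q\le0 .\tag{3}$$
Multiply by $\psi^2$ for a cutoff $\psi$, integrate by parts and apply Cauchy–Schwarz. This gives $\int\psi^2q\le4\int|\nabla\psi|^2$, and therefore
$$\int_{B_R}\big(|\nabla f|^2+|\nabla\bar f|^2\big)\le CR^{p-2}\qquad(R\ge1).\tag{4}$$

Let $A(R)$ be the mean of $\bar f$ over $B_R$, and put $\gamma=-\liminf_{R\to\infty}A(R)/\log R$. By (3), $e^{\bar f}$ is superharmonic. Its mean value inequality on the ball of radius $2|z|$ about $z$ gives $e^{\bar f(z)}\ge2^{-p}e^{A(|z|)}$. This proves (i), once $\gamma$ is known to be finite.

Define $g_t(z)=e^t\nabla f(e^tz)$ and $G_T=T^{-1}\int_0^Tg_t\,dt$, and define $\bar g_t,\bar G_T$ likewise from $\bar f$. All four fields obey the $L^2$ bound (4). The mean of $z^T\bar G_T$ over $B_1$ is $\{A(e^T)-A(1)\}/T$, so $\gamma$ is finite. Let $T\to\infty$ along a sequence for which this mean tends to $-\gamma$ and $\bar G_T$ converges weakly in $L^2_{\rm loc}$. The limit is a gradient $\nabla F$.

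The inequality $\operatorname{div}G+|G|^2\le0$ holds for each $\bar g_t$, and it survives averaging and weak limits. For fixed $s>0$, the field $e^s\bar G_T(e^sz)-\bar G_T(z)$ is $O(1/T)$ in $L^2_{\rm loc}$. So $F(e^sz)-F(z)$ is constant in $z$, and hence linear in $s$. Its slope is the mean of $z^T\nabla F$ over $B_1$, which is $-\gamma$. This proves (ii).

Finally, $\bar g_t$ is the convolution of $g_t$ with a normal density of scale $e^{-t}$. By (4), $g_t-\bar g_t\to0$ in distributions, so $G_T$ also converges weakly to $\nabla F$. The function $(x_ig_{t,i})_+$ vanishes outside $e^{-t}E_{\delta_\pi}$. By Cauchy–Schwarz, its integral over $B_1$ has upper limit at most $C\operatorname{prev}(\delta_\pi)^{1/2}$. Convexity and weak lower semicontinuity give (iii). □

*Proof of the negative statements in Theorem 1.* Suppose that admissible minimax estimators $\delta_n$ satisfy $\operatorname{prev}(\delta_n)\to0$. By (B1) of the Appendix they have the form (2). Proposition 2 supplies $\gamma_n$ and $F_n$, and (i) together with (B3) forces $\gamma_n\ge(p-2)/2$.

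By (ii) and (iii), the $\gamma_n$ are bounded and the $\nabla F_n$ are bounded in $L^2_{\rm loc}$. A subsequential limit is an inward function $F$ satisfying (ii) with $\gamma\ge(p-2)/2$. Take its superharmonic version. Its radial mollifications $F_\varepsilon$ increase to $F$, and Jensen's inequality shows that each $e^{F_\varepsilon}$ is superharmonic. So $e^F$ is a profile of order $\gamma$, and $d(\Sigma)\ge p/2+1$. This proves (b).

For proper priors, $m$ is integrable, so (i) forces $\gamma_n\ge p/2$. The same argument then gives $d(\Sigma)\ge p/2+2$. □

### 2.4. Smoothing a Profile

The converse is harder. A marginal density is analytic, and (C) requires $\partial_im$ to vanish exactly on the hyperplane $x_i=0$. Ordinary mollification does not deliver this.

For $I\subseteq\{1,\dots,p\}$ let $H_I=\{z:x_i=0\text{ for all }i\in I\}$. Write $H_i=H_{\{i\}}$ and $I(z)=\{i:x_i(z)=0\}$. In this subsection, balls and spheres refer to $\|\cdot\|$. In the corresponding inner product, the orthogonal complement of $H_I$ is $L_I=\operatorname{span}\{e_i:i\in I\}$. Let $\Pi_I$ be the projection onto $H_I$ along $L_I$, and put $n_I(z)=\|z-\Pi_Iz\|$. For $i\in I$,
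$$\Pi_Ie_i=0,\qquad x_i(z)=x_i(z-\Pi_Iz),\qquad\partial_in_I^2=2x_i .$$
If $f$ is $C^2$ and $\partial_if=0$ on $H_i$, then $D_if=\partial_if/x_i$ extends continuously to $H_i$, because near $H_i$
$$D_if(z)=\Sigma_{ii}^{-1}\int_0^1\partial_i^2f\big(z-t\,x_ie_i/\Sigma_{ii}\big)\,dt .\tag{5}$$

Let $\mathcal P_I$ be the graded algebra of real polynomials $P$ such that $x_i$ divides $\partial_iP$ for all $i\in I$. Write $\mathcal P=\mathcal P_{\{1,\dots,p\}}$.

**Lemma 1.** *For every proper subset $I$ there is a homogeneous $\chi_I\in\mathcal P$ that is nonnegative, divisible by $x_j^2$ for each $j\notin I$, and positive wherever $I(z)=I$. In particular, $\chi_I\mathcal P_I\subseteq\mathcal P$.*

*Proof.* We use induction on $p\ge1$ and show at the same time that every polynomial is integral over $\mathcal P$. Take $\chi_\emptyset=\prod_jx_j^2$.

For $I\ne\emptyset$ write $w=z-\Pi_Iz$. The algebra $\mathcal P_I$ contains all polynomials in $\Pi_Iz$. It also contains the algebra $\mathcal P'$ of polynomials in $w\in L_I$ that is defined like $\mathcal P$ from the submatrix $\Sigma_{II}$. Let $j\notin I$. By induction, $-x_j(w)$ is a root of some
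$$\Phi_j(T)=T^n+c_1(w)T^{n-1}+\dots+c_n(w),\qquad c_k\in\mathcal P'.$$
Passing to homogeneous parts, we may assume that $c_k$ is homogeneous of degree $k$. Then $\Phi_j(x_j(\Pi_Iz))$ lies in $\mathcal P_I$, is divisible by $x_j(\Pi_Iz)+x_j(w)=x_j(z)$, and equals $x_j^n$ on $H_I$. So we may take $\chi_I=\prod_{j\notin I}\Phi_j(x_j(\Pi_Iz))^2$.

These identities also hold for complex $z$. Hence $\chi_{I(z)}(z)\ne0$ for every complex $z\ne0$. By Hilbert's Nullstellensatz, the ideal generated by the $\chi_I$ contains all monomials of sufficiently high degree. Induction on the degree shows that the remaining monomials generate all polynomials as a module over $\mathcal P$. This finiteness gives integrality. □

Let $\mathcal A$ be the class of $C^2$ functions on $\Omega$ that can be approximated in $C^2$, on each compact subset, by members of $\mathcal P$. It is closed under dilations of the argument and under averages over a compact range of dilations. By the Weierstrass theorem, it contains all smooth functions of finitely many of its members.

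A *test function at $z_0\in\Omega$* is a function which near $z_0$ is a smooth function of finitely many members of $\mathcal P_I$, where $I=I(z_0)$. Writing $P=(\chi_IP)/\chi_I$ shows that it agrees near $z_0$ with a member of $\mathcal A$. Since $\|z-z_0\|^2\in\mathcal P_I$, suitable smooth functions of $\chi_I$ and $\chi_I\|z-z_0\|^2$ are cutoffs in $\mathcal A$ with arbitrarily small support about $z_0$. By a partition of unity, a function that agrees near every point with a member of $\mathcal A$ belongs to $\mathcal A$.

**Proposition 3.** *If $0<\gamma<d(\Sigma)-2$, there is $f\in\mathcal A$ with $f(tz)=f(z)-\gamma\log t$ such that $\Delta f+|\nabla f|^2<0$ and $D_if<0$ on $\Omega$ for all $i$.*

The proof uses Perron's method (Crandall, Ishii, & Lions, 1992), regularization along strata as in Barles and Chasseigne (2015), and Richberg's (1968) idea of gluing local smoothings. We need three more lemmas.

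They rely on the following observation, which we call (M). An inward superharmonic function does not decrease when a point moves parallel to $e_i$ toward $H_i$ without reaching it. This holds at every point, as one sees by comparing means over small Euclidean balls.

**Lemma 2.** *If $u$ is superharmonic and inward on a ball centered in $H_I$, then $u(z)\le u(\Pi_Iz)$ on that ball.*

*Proof.* We use induction on $|I|$, the empty case being trivial. Let $c<u(z)$ and $z^*=\Pi_Iz$. Fix $k\in I$ and put $J=I\setminus\{k\}$. By induction and lower semicontinuity, $u>c$ near $\Pi_Jz=z^*+w$, where $w\in L_I$. We may assume $w\ne0$.

Since $x_i(w)=0$ for $i\in J$, we have $w_kx_k(w)=\|w\|^2>0$, and $w$ is the unique minimizer of $\|v\|^2$ over $\{v\in L_I:v_k=w_k\}$. A minimizer of $\|v\|^2-\eta\sum_{i\in J}\log|v_i|$ over the same set satisfies $v_ix_i(v)=\eta/2$ for $i\in J$, and it tends to $w$ as $\eta\downarrow0$. Thus $w$ lies in the closure of the relatively open cone
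$$K=\{v\in L_I:v_ix_i(v)>0\text{ for all }i\in I\}.$$

Consequently $u(z'+v)>c$ for all $z'\in H_I$ near $z^*$ and all $v$ in some nonempty open subset of $K$. For $v\in K$, inwardness gives $\sum_{i\in I}v_i\partial_iu\le0$ almost everywhere along the rays $z'+tv$. So $u\ge c$ at almost all of the points $z'+tv$ with $0<t\le1$. These points form a set of positive density at $z^*$, and (S1) gives $u(z^*)\ge c$. □

**Lemma 3.** *If a profile of order $\gamma>0$ exists, then one exists that is bounded on the unit sphere.*

*Proof.* Let $u$ be a profile. Off $H=\bigcup_iH_i$, (M) bounds $u(z)$ by the mean of $u$ over a small cube with a vertex at $z$. So $u$ is locally bounded off $H$. Put
$$b=\|z\|^{-\gamma}-\theta\sum_I\chi_I\,n_I^{3/2}\,\|z\|^{-\gamma-\deg\chi_I-3/2},$$
where the sum runs over nonempty proper subsets.

On the unit sphere, each summand $s$ satisfies $x_i\partial_is\ge-Cx_i^2$. For $i\in I$ this follows from $\chi_I\in\mathcal P$ and $x_i\partial_in_I^{3/2}\ge0$. For $i\notin I$ it follows because $x_i^2$ divides $\chi_I$. Hence $b$ is positive and inward for small $\theta>0$.

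The function $n_I^{3/2}$ is $C^1$ and convex, with $\Delta n_I^{3/2}\ge c\,n_I^{-1/2}$. Near the unit sphere we therefore have $\Delta b\le C-c'\sum_I\chi_In_I^{-1/2}$. At $z_0\in H\cap\Omega$, the term with $I=I(z_0)$ tends to infinity. So $b$ is superharmonic on an open conic neighborhood $O$ of $H\cap\Omega$. For large $C'$ we have $u<C'b$ near every point of $\Omega\setminus O$. Then $\min(u,C'b)$ is the required profile. □

**Lemma 4.** *Let $u$ be bounded, superharmonic and inward near $z_0\in\Omega$. Let $V$ be real-valued and upper semicontinuous, and suppose $V-u$ has a local maximum at $z_0$. For every $\eta>0$ there are a point $z_1$ and a test function $\varphi$ at $z_1$ such that $V-\varphi$ has a local maximum at $z_1$ and*
$$\|z_1-z_0\|<\eta,\qquad V(z_1)>V(z_0)-\eta,\qquad\Delta\varphi(z_1)<\eta,\qquad D_i\varphi(z_1)<\eta\ \text{ for all }i.$$

*Proof.* We use induction on the size of $I=I(z_0)$ and work in a ball about $z_0$ that meets no $H_j$ with $j\notin I$. We may assume the maximum is strict: subtract $\|z-z_0\|^4$ from $V$, and add it to $\varphi$ at the end.

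Suppose $u_\varepsilon\le u$ are lower semicontinuous, with $\liminf u_\varepsilon(z')\ge u(z)$ as $\varepsilon\to0$ and $z'\to z$. Let $z_\varepsilon$ maximize $V-u_\varepsilon$ over a small closed ball about $z_0$. The maximum is at least $V(z_0)-u(z_0)$. Semicontinuity and strictness then give $z_\varepsilon\to z_0$ and $V(z_\varepsilon)\to V(z_0)$. If $I=\emptyset$, we finish by taking Euclidean radial mollifications for $u_\varepsilon$ and putting $\varphi=u_\varepsilon$.

If $I\ne\emptyset$, fix a small $r>0$ and a large $K$, and put
$$v_\varepsilon(z)=\min_{h\in H_I,\ \|h\|\le r}\Big\{u(z+h)+\frac{\|h\|^2}{\varepsilon}\Big\}-K\varepsilon\|z\|^2,\qquad u_\varepsilon=v_\varepsilon-\varepsilon n_I .$$
These translations preserve the signs of all $x_i$. The minimum preserves lower semicontinuity, the mean value inequality and (M). So $v_\varepsilon$ is superharmonic and inward. The same holds for $u_\varepsilon$, because $-n_I-K\|z\|^2$ is concave and, for large $K$, inward near $z_0$. Minimizing vectors satisfy $\|h\|=O(\sqrt\varepsilon)$, so the preceding paragraph applies.

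Fix a small $\varepsilon$. If $z_\varepsilon\notin H_I$, apply the induction hypothesis to $u_\varepsilon$ at $z_\varepsilon$. Otherwise let $h$ attain the minimum at $z_\varepsilon$, and define
$$Q(z)=u(z_\varepsilon+h)+\varepsilon^{-1}\|z_\varepsilon+h-\Pi_Iz\|^2-K\varepsilon\|\Pi_Iz\|^2 .$$
By Lemma 2, $v_\varepsilon(z)\le v_\varepsilon(\Pi_Iz)\le Q(z)$ near $z_\varepsilon$, with equality at $z_\varepsilon$. For any $\lambda>0$, the polynomial $\varphi=Q-\lambda n_I^2\in\mathcal P_I$ therefore satisfies $\varphi\ge u_\varepsilon$ near $z_\varepsilon$, again with equality at $z_\varepsilon$. So $V-\varphi$ has a local maximum there.

For large $\lambda$ we have $\Delta\varphi<0$. For $i\in I$, $D_i\varphi=-2\lambda$. For $j\notin I$, we have $\partial_j\varphi(z_\varepsilon)=\partial_jQ(z_\varepsilon)$. Since $Q$ touches $v_\varepsilon$ from above, (M) gives $D_j\varphi(z_\varepsilon)\le0$. □

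We also need a smoothed minimum. Let $s$ be smooth, even and convex, with $s(t)=|t|$ for $|t|\ge\kappa$, and put $\mu(a,b)=\frac12\{a+b-s(a-b)\}$. Then $\mu\le\min(a,b)$, with equality when $|a-b|\ge\kappa$. For $h=\mu(f,g)$ and $\theta=\frac12\{1-s'(f-g)\}\in[0,1]$,
$$\nabla h=\theta\nabla f+(1-\theta)\nabla g,\qquad\Delta h\le\theta\Delta f+(1-\theta)\Delta g,\qquad h\ge\theta f+(1-\theta)g-\kappa .\tag{6}$$

*Proof of Proposition 3.* Choose $\gamma_0\in(\gamma,d(\Sigma)-2)$. By Lemma 3 there is a profile $u$ of order $\gamma_0$ with $1\le\|z\|^{\gamma_0}u\le C_0$. Write $\tilde f=f+\gamma_0\log\|z\|$ and
$$\mathcal F[f]=\|z\|^2\max\{\Delta f+|\nabla f|^2,\ D_1f,\dots,D_pf\}.$$
This operator is convex in $f$ and commutes with dilations.

Fix $\varepsilon>0$. Let $\mathcal S$ consist of all $f\in\mathcal A$ with $\tilde f(2z)=\tilde f(z)$ and $\mathcal F[f]<\varepsilon\tilde f$. It contains $C-\gamma_0\log\|z\|$ for large $C$. By (6) and compactness of $\{1\le\|z\|\le2\}$, if $f,g\in\mathcal S$ then $\mu(f,g)\in\mathcal S$ for small $\kappa$.

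Let $W=\inf_{f\in\mathcal S}f$, which is upper semicontinuous. A finite covering argument yields the following property:

(∗) If $g$ is continuous and $W<g$ on a compact set, then some $f\in\mathcal S$ satisfies $f<g$ on that set.

We claim that $e^W\le u$. Otherwise $e^W/u$, which is upper semicontinuous and invariant under doubling, attains a maximum $c>1$ at some $z_0$. There $\tilde W(z_0)\ge\log c>0$. Apply Lemma 4 to $V=e^W$ and $cu$. Add a constant to $\varphi$ so that it touches $V$ from above at $z_1$, and put $g=\log\varphi$. Since $\mathcal F[g]=\|z\|^2\max\{\Delta\varphi,D_1\varphi,\dots,D_p\varphi\}/\varphi$, a small $\eta$ gives $\mathcal F[g](z_1)<\varepsilon\tilde g(z_1)$.

Take a small closed ball $B$ about $z_1$, and then a small $\sigma>0$. The function $g_1=g+\|z-z_1\|^4-\sigma$ satisfies the same strict inequality on $B$, exceeds $W$ on $\partial B$, and has $g_1(z_1)<W(z_1)$. By (∗), some $f\in\mathcal S$ is below $g_1$ on $\partial B$. Replace $f$ by $\mu(f,g_1)$ on $B$, and make the corresponding change on each $2^kB$, $k\in\mathbb Z$. For small $\kappa$ nothing changes near the boundaries of these balls, so the result lies in $\mathcal S$. It is below $W$ at $z_1$, which is a contradiction.

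Hence $\tilde W\le\log C_0$. By (∗), some $f\in\mathcal S$ has $\mathcal F[f]<\varepsilon(1+\log C_0)=:\varepsilon'$. Replace $f$ by $\int_0^1f(2^tz)\,dt$. This keeps the bound and gives $f(tz)=f(z)-\gamma_0\log t$ for all $t>0$. In particular, $|\nabla f|\ge\gamma_0/|z|$.

It remains to remove the error $\varepsilon'$. Fix $\theta\in(\gamma/\gamma_0,1)$. Then $f_1=\theta f$ satisfies
$$\|z\|^2(\Delta f_1+|\nabla f_1|^2)\le\varepsilon'-c_1,\qquad c_1=\theta(1-\theta)\gamma_0^2\lambda_{\min}(\Sigma).$$
For $f_2=(1-\eta)f_1-\eta\log\|z\|$, convexity bounds the same quantity by $(1-\eta)(\varepsilon'-c_1)+C\eta$, where $C$ depends only on $\Sigma$. Also $\|z\|^2D_if_2\le\varepsilon'-\eta$. Choose first $\eta$ and then $\varepsilon'$ small. Both bounds are then negative, and the order $(1-\eta)\theta\gamma_0+\eta$ of $f_2$ exceeds $\gamma$. Multiplying $f_2$ by a suitable constant in $(0,1)$ finishes the proof. □

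### 2.5. From a Profile to a Prior

Write $\langle z\rangle=(1+\|z\|^2)^{1/2}$, and let $\asymp$ denote equality up to factors bounded above and below. In this subsection, a radial function is a function of $\|z\|$.

**Proposition 4.** *If $0<\gamma<d(\Sigma)-2$, there is a smooth prior density $\pi\asymp\langle z\rangle^{-2\gamma}$ such that $m\asymp\langle z\rangle^{-2\gamma}$, $\nabla\log m$ is bounded, and $\delta_\pi$ satisfies (C) and (D).*

*Proof.* Let $w=e^f$ with $f$ from Proposition 3, scaled so that $w<1/2$ on $\|z\|=1$. Inside this sphere replace $w$ by $\mu(w,2-\|z\|^2)$, with $\kappa$ small. The new $w$ equals $2-\|z\|^2$ near zero. By (6) and homogeneity,
$$w\asymp\langle z\rangle^{-\gamma},\qquad\Delta w\le-c\langle z\rangle^{-\gamma-2},\qquad D_iw\le-c\langle z\rangle^{-\gamma-2}\quad\text{on }\mathbb R^p.\tag{7}$$
Put $M=w^2$. Consider perturbations $G$ that satisfy $\partial_iG=0$ on each $H_i$ and are small in the norm
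$$\|G\|_*=\sup_z\sum_{j=0}^2\langle z\rangle^{2\gamma+j}|\nabla^jG(z)| .$$
We have $|D_iG|\le C\|G\|_*\langle z\rangle^{-2\gamma-2}$. This follows from (5) where $|x_i|/\langle z\rangle$ is small, and from the gradient bound elsewhere. So (7) persists for $\sqrt{M+G}$, with other constants.

*First approximation.* We approximate $M$ in $\|\cdot\|_*$ by a finite sum of terms $P\psi$. Here $P\in\mathcal P$ is homogeneous of some degree $k$, and $\psi$ is smooth and radial with $|\nabla^j\psi|\le C_j\langle z\rangle^{-2\gamma-k-j}$ for all $j$. To do so, use a radial partition of unity with three pieces. Near zero, $M$ is already radial. On a compact shell, approximate $M$ by a member of $\mathcal P$, which is possible because $M\in\mathcal A$. For $\|z\|\ge1$ we have $M=\|z\|^{-2\gamma}M(z/\|z\|)$. There we approximate $M$ on the unit sphere by a member of $\mathcal P$ and split it into homogeneous parts.

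*Second approximation.* Let $K$ be a radial Schwartz function with integral one and compactly supported Fourier transform. Replace each $\psi$ by $\int\psi(z-\varepsilon v)K(v)\,dv$. The derivative bounds on $\psi$ and the rapid decay of $K$ show that this changes $P\psi$ by $O(\varepsilon)$ in $\|\cdot\|_*$. The new factors are still radial. We obtain a smooth function $M_1$ with compactly supported Fourier transform, such that $\partial_iM_1=0$ on $H_i$ and $\sqrt{M_1}$ satisfies (7).

*Deconvolution.* Put $m(z)=M_1(\tau z)$. Let $\zeta$ be smooth, even and compactly supported, and equal to one near the support of $\widehat{M_1}$. Define
$$\widehat{k_\tau}(\omega)=\zeta(\omega)\exp\big(\tfrac12\tau^2\omega^T\Sigma^{-1}\omega\big),\qquad\pi(z)=(M_1*k_\tau)(\tau z).$$
Taking Fourier transforms shows that $\pi*\phi=m$. As $\tau\to0$, $k_\tau\to k_0$ in the Schwartz space, and $M_1*k_0=M_1$. Since $M_1\asymp\langle z\rangle^{-2\gamma}$, the ratio $\pi/m$ tends to one uniformly. For small $\tau$, $\pi$ is therefore a positive prior density of the stated size.

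By (2), $\delta_{\pi,i}=x_i(1+D_i\log m)$. The function $D_i\log M_1$ is negative and bounded, and $D_i\log m(z)=\tau^2(D_i\log M_1)(\tau z)$. So (C) holds for small $\tau$. Finally, $\nabla\log m$ is bounded and Lipschitz, and $\Delta\sqrt m<0$. Hence (1) gives (D). □

*Proof of the positive statements in Theorem 1.* If $d(\Sigma)>p/2+1$, apply Proposition 4 with $2\gamma>p-2$. The estimator is admissible by (B2). If $d(\Sigma)>p/2+2$, take $2\gamma>p$, so that $\pi$ is integrable. □

## 3. Application to Three Types of Designs

We use two observations. First, for any norm $N$,
$$\Delta N^{-\gamma}=\gamma N^{-\gamma-2}\big\{(\gamma+1)|\nabla N|^2-N\Delta N\big\}\tag{8}$$
in distributions on $\Omega$.

Second, profiles have limits. Suppose $\Sigma_n\to S$, where $S$ may be singular, and let $u_n$ be profiles for $\Sigma_n$ with orders tending to $\gamma$. Normalize them by $\int_{B_1}u_n=1$. By (S2), a subsequence converges in $L^1_{\rm loc}$ to a positive superharmonic function $u$, homogeneous of degree $-\gamma$, with $(Sz)_i\,\partial_iu\le0$ for all $i$.

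### 3.1. Case 1: Designs Near Simple Structure

Under simple structure with independent errors, $\Sigma$ is diagonal. We measure the departure from this case by
$$\epsilon=\max_i\sum_{j\ne i}\frac{|\Sigma_{ij}|}{\min(\Sigma_{ii},\Sigma_{jj})}.$$

**Theorem 2.** *For every $\Sigma$ with $p\ge3$, we have $\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)\le d(\Sigma)\le p$, and $d(\Sigma)=p$ if and only if $\Sigma$ is diagonal. If $\epsilon\le1/2$, then*
$$d(\Sigma)\ge1+\frac{p-1}{(1+3\epsilon\sqrt p)^2}.$$

*Remark.* Thus (C), (D) and (A) are compatible in a neighborhood of every diagonal $\Sigma$. This includes matrices with $\operatorname{tr}\Sigma\le2\lambda_{\max}(\Sigma)$, for which the estimators of Bock (1975) and Brown (1975) cannot dominate the MLE. The profile used below has kinks, so this conclusion depends on Section 2.4.

*Proof.* The function $\|z\|^{-\gamma}$ is inward. For $\gamma>0$ its Laplacian has the sign of $(\gamma+2)|\Sigma z|^2-\|z\|^2\operatorname{tr}\Sigma$. This gives the first lower bound.

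The Euclidean spherical mean of a profile is a superharmonic multiple of $|z|^{-\gamma}$, so $\gamma\le p-2$. If $d(\Sigma)=p$, taking limits gives a profile of order $p-2$. Its Laplacian is nonpositive and has zero spherical means, so it is harmonic on $\Omega$. Its restriction to the sphere is then harmonic, hence constant. But $|z|^{2-p}$ is inward only if $z_i(\Sigma z)_i\ge0$ for all $z$ and $i$, which means that $\Sigma$ is diagonal. Conversely, for diagonal $\Sigma$ this function is a profile.

For the last bound take $N=|z|+2\epsilon\sum_j|x_j|/\Sigma_{jj}$. Since $\operatorname{sgn}(x_i)z_i\ge-\epsilon|z|$,
$$\operatorname{sgn}(x_i)\,\partial_iN\ge-\epsilon+2\epsilon(1-\epsilon)\ge0 .$$
So $N^{-\gamma}$ is inward. Moreover $|\nabla N|\le1+3\epsilon\sqrt p$, and convexity of the added term gives $N\Delta N\ge p-1$. Now apply (8). □

### 3.2. Case 2: Nearly Collinear Designs

Suppose that, with $\Psi$ fixed, $X$ approaches a matrix of rank $p-1$ with unit null vector $g$. Then $\Sigma/\operatorname{tr}\Sigma\to gg^T$.

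**Theorem 3.** *Let $p\ge3$, and let $g$ be a unit vector with no zero entry. If $\Sigma_n/\operatorname{tr}\Sigma_n\to gg^T$, then*
$$\limsup_{n\to\infty}d(\Sigma_n)\le\frac{p+1}2 .$$
*Hence, whenever $\Sigma/\operatorname{tr}\Sigma$ is sufficiently close to $gg^T$, every admissible minimax estimator shows reverse shrinkage.*

*Remark.* This covers bifactor tests in which the general and specific loadings are positive and sufficiently close to proportional within each item cluster. For instance, let Anna's test consist of three subtests with loadings $(1,1,0)$, $(1,0,1)$ and $(t,0,0)$. As $t\to0$ we obtain $g=(1,-1,-1)/\sqrt3$. For small $t>0$, no scoring rule for this test meets all three requirements.

*Proof.* Rescaling $\Sigma$ does not change $d$. If the claim fails, taking limits gives a positive superharmonic $u$, homogeneous of degree $-\gamma$ with $\gamma>(p-3)/2$, such that
$$g_i\,(g^Tz)\,\partial_iu\le0\quad\text{for all }i.\tag{9}$$
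Choose $\theta\in(0,1)$ with $(\gamma+1)(1+\theta^2)>p-1$, and put $N=|z|+\theta|g^Tz|$. For $|z|=1$ and $s=|g^Tz|>0$, the braces in (8) equal
$$(\gamma+1)(1+\theta^2+2\theta s)-(p-1)(1+\theta s)>0 .$$
So $w=N^{-\gamma}$ is strictly subharmonic off the hyperplane $g^Tz=0$.

Scale $u$ so that $u/w$ has minimum one, attained at some $z_0$ with $|z_0|=1$. The minimum principle for $u-w$ forces $g^Tz_0=0$.

Fix $i$ and a small $t\ne0$. By (9), $u(z)\ge u(z+te_i)$ whenever $g^Tz$ has the sign of $tg_i$. Lower semicontinuity at $z_0+te_i$ and (S1) extend this inequality to $z_0$. Therefore
$$w(z_0+te_i)\le u(z_0+te_i)\le u(z_0)=w(z_0),$$
that is, $|z_0+te_i|+\theta|t||g_i|\ge1$. Letting $t\to0$ from both sides gives $|z_{0,i}|\le\theta|g_i|$ for every $i$. Then $1=|z_0|\le\theta$, which is a contradiction. □

### 3.3. Case 3: Many Weak Correlations

With many dimensions, the conflict does not require any large correlation.

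**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Put $r_i=\sum_{j\ne i}\Sigma_{ij}$. If $r_i\ge10\,\Sigma_{ii}$ and $\sum_{j\ne i}\Sigma_{ij}^2\le\epsilon_0r_i^2$ for all $i$, then $d(\Sigma)\le2+0.495\,p$.*

*Proof.* Take $f$ from Proposition 3, for any $0<\gamma<d(\Sigma)-2$. We integrate against a product density $\rho$. Let $z_i=Y_i-0.72$, where the $Y_i$ are independent with density proportional to $\min(y/\eta,1)^2e^{-y^2/2}$ on $y>0$.

Since $\nabla^jf=O(|z|^{-j})$ for $j=1,2$ and $p\ge3$, integration by parts is valid. It gives $E|\nabla f|^2\le E[\nabla f^T\nabla\log\rho]$. Also $z^T\nabla f=-\gamma$. With $b_i=\partial_i\log\rho-2z_i$, we obtain
$$2\gamma\le\sum_iE\big[b_i\partial_if-(\partial_if)^2\big].$$
Each bracket is at most $b_i^2/4$, and it is nonpositive when $x_i>0$ and $b_i\ge0$. Hence
$$8\gamma\le\sum_i\Big\{E(b_i)_-^2+E\big[b_i^2\,\mathbf 1(x_i\le0)\big]\Big\}.\tag{10}$$

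Here $b_i$ depends only on $z_i$, is square integrable, and satisfies $b_i\ge-3(Y_i-0.48)$. As $\eta\to0$, $9E(Y_i-0.48)_+^2$ tends to $18E(Z-0.48)_+^2=3.918\ldots$, where $Z$ is standard normal. Fix $\eta$ so that $E(b_i)_-^2<3.92$.

The event $x_i\le0$ implies $\sum_{j\ne i}\Sigma_{ij}z_j\le0.072\,r_i$, and the latter event is independent of $z_i$. Since $Ez_j\ge\sqrt{2/\pi}-0.72>0.077$, Chebyshev's inequality bounds its probability by an absolute constant times $\epsilon_0$. For small $\epsilon_0$, (10) gives $8\gamma\le3.96\,p$. □

**Corollary 1.** *Let the components of the MLE have equal variances and common correlation $\varrho\ge0$. If $(p-1)\varrho<(p-2)/(p+2)$, then (C), (D) and (A) are compatible. If $(p-1)\varrho\ge10$ and $p$ exceeds an absolute constant, then every admissible minimax estimator shows reverse shrinkage.*

*Proof.* In the first case, $\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)=p/\{1+(p-1)\varrho\}>p/2+1$. In the second, $\sum_{j\ne i}\Sigma_{ij}^2=r_i^2/(p-1)$, and $2+0.495\,p<p/2+1$ for $p>200$. Apply Theorems 1, 2 and 4. □

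## 4. Geometric Explanation

The threshold comes from two opposing demands on the tails of $m$. Admissibility requires them to decay roughly as fast as $|z|^{-(p-2)}$, or faster. Minimaxity requires $\sqrt m$ to be superharmonic at large scales. By (8), fast decay is then possible only if the contours of $m$ are sufficiently curved everywhere.

Without further constraints one can use Euclidean spheres as contours, and these allow decay as fast as $|z|^{-2(p-2)}$. Requirement (C), however, forces each contour to be parallel to the $i$th axis where it crosses $H_i$. Spheres have this property only for diagonal $\Sigma$. Otherwise the contours must be deformed, and the limiting decay exponent falls to $2(d-2)$. The two demands leave room when $2(d-2)>p-2$, which is $d>p/2+1$. A proper prior needs the exponent to exceed $p$, which gives $d>p/2+2$.

In this respect $d-2$ resembles the scaling exponent of a fully nonlinear elliptic operator (Armstrong, Sirakov, & Smart, 2011). The conditions on the hyperplanes are oblique reflection conditions, whose effect on such exponents in a planar wedge was found by Varadhan and Williams (1985).

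## 5. Discussion

Reverse shrinkage was first described as a property of normal priors. Theorem 1 shows that it can be a property of the test. Below the threshold, a scoring rule that avoids it must either be worse than the MLE for some abilities or be dominated by another rule. Penalties such as the lasso, hierarchical priors and data-dependent tuning are all subject to this alternative. Above the threshold, a suitable prior removes both reverse shrinkage and overshoot while keeping admissibility and domination. This gives test constructors a further reason to aim for simple structure, besides the paradoxical scoring effects of Hooker, Finkelman, and Schwartzman (2009).

The choice of loss matters. Summed squared error is natural when the individual scores are reported. Under the prediction loss $(\delta-\beta)^T\Sigma^{-1}(\delta-\beta)$ there is no conflict, since the classical admissible minimax estimators then multiply the MLE by a scalar in $[0,1]$.

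The results have several limitations. We have not decided the cases $d=p/2+1$ and $d=p/2+2$, and we have no closed formula for $d$ in general. The constant $c(\Sigma)$ and the neighborhood in Theorem 3 come from compactness and are not explicit. Prevalence is a volume fraction over wide ranges of scores, not a probability in a given population. The prior of Proposition 4 is not meant to describe a population, and its gain over the MLE may be small. The negative results concern reverse shrinkage and do not show that overshoot is unavoidable. Unknown error variances and discrete item response models are not covered.

## Appendix: Results Used in the Proofs

**Admissibility.** The following are consequences of Theorems 3.1.1, 5.1.1, 6.4.3 and 6.4.4 of Brown (1971). Roshka (2026) gives a recent account.

- **(B1)** Every admissible estimator has the form (2) almost everywhere, for a nonzero measure $\pi$ with $m$ finite everywhere.
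- **(B2)** If $\nabla\log m$ is bounded and $m(z)\le C|z|^{2-p}$ for large $|z|$, then $\delta_\pi$ is admissible.
- **(B3)** If $\nabla\log m$ is bounded and $m(z)\ge c|z|^{2-p+\varepsilon}$ for large $|z|$, with $c,\varepsilon>0$, then $\delta_\pi$ is inadmissible.

Brown takes both the covariance matrix and the loss matrix to be the identity. A linear transformation removes the covariance, and it is well known that admissibility does not depend on the positive definite loss matrix. Indeed, if $\delta+g$ dominates $\delta$ under loss matrix $Q$, then expanding the square shows that $\delta+\varepsilon Q_1^{-1}Qg$ dominates $\delta$ under $Q_1$ for small $\varepsilon>0$.

**Superharmonic functions.** See Armitage and Gardiner (2001) and Hörmander (1994, Chapter 3).

- **(S1)** A superharmonic function is lower semicontinuous, lies in $W^{1,1}_{\rm loc}$, and is the increasing limit of its means over shrinking Euclidean balls and of its radial mollifications. Consequently, if $u\ge c$ almost everywhere on a set of positive density at $z$, then $u(z)\ge c$.
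- **(S2)** A positive superharmonic function on $\Omega$ extends superharmonically to $\mathbb R^p$. A sequence of such functions that is bounded in $L^1_{\rm loc}$ has a subsequence converging in $L^1_{\rm loc}$ to a superharmonic function.
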